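\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\rd}{\,{\rm d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2020]{93B05, 93B07, 35B27, 35L51, 34A55}
\keywords{hyperbolic systems, exact control, homogenization, finite-gap potentials}
\title[Exact control with a graded oscillating coefficient]{Exact control and homogenization of a coupled hyperbolic system with a graded oscillating coefficient}
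\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ one-dimensional wave equations with a $C^2$ locally periodic coefficient $a(x,x/\eps)$, a symmetric coupling and one scalar boundary control, under Kalman, positivity and non-resonance conditions. For a nonconstant periodic coefficient the cost of exact controls blows up as $\eps\to0$, and the known remedies discard frequencies or add an interior feedback. We show that grading the microstructure makes both unnecessary. Suppose that the cell problems have finitely many open spectral gaps, that these stay open and shrink strictly towards the controlled end, and that the other end carries no edge state. Then all data in the natural state space, which is $L^2\times H^{-1}$ when $n=1$, are exactly controllable at uniformly bounded cost in every time above a sharp threshold. For convergent data, the minimal controls converge to that of the homogenized system. Under a non-degeneracy assumption at the controlled end, the conditions on the gaps are also necessary, even for polynomial cost. Finally, every nonconstant periodic $H^2$ profile can be turned into such a medium, with the same homogenized limit, by an arbitrarily small perturbation, together with a change in an arbitrarily thin layer if it has an edge state.
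\end{abstract}

\maketitle

\section{Introduction}

The program of Lions \cite{Lions} for controlling waves in a heterogeneous medium is to construct exact controls at each scale $\eps$ and then let $\eps\to0$. Avellaneda, Bardos and Rauch \cite{ABR} showed that it fails for periodic media, because some waves with wavelength comparable to the period are almost invisible from the boundary. In one dimension, two remedies have been developed. Castro \cite{Castro} controls only the low or the high frequencies. Pedregal and Periago \cite{PP} control all data by adding an interior feedback, which has a coefficient of size $1/\eps$ and changes the limit equation. Jena and Sufian \cite{JS} recently took up both remedies for coupled systems with a single control.

In this article we ask which microstructures need neither remedy. We allow the profile of the periodic cell to vary slowly along the medium. It turns out that the program of Lions can then succeed at all frequencies, and we determine, up to borderline cases, exactly when it does. The profiles must be finite-gap profiles, in the sense of the spectral theory of Hill's equation, and their gaps must be nested. Although this is a rigid condition, it can be met close to any periodic medium.

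\subsection{Problem}
Let $\TT=\R/\mathbb Z$ and let $a\in C^2([0,1]\times\TT)$ be positive. Set
\[
a^\eps(x)=a(x,x/\eps)\quad(0<\eps<1),\qquad a^0(x)=\Big(\int_0^1\frac{{\rm d}y}{a(x,y)}\Big)^{-1}.
\]
Given a real $n\times n$ matrix $A$ and $b\in\R^n$, we study
\begin{equation}\label{sys}
\begin{dcases}
\p_{tt}u-\p_x(a^\eps\p_xu)+Au=0,&(t,x)\in(0,T)\times(0,1),\\
u(t,0)=0,\quad u(t,1)=bf(t),&t\in(0,T),\\
(u,\p_tu)(0,\cdot)=U=(u^0,u^1).
\end{dcases}
\end{equation}
The case $\eps=0$ is the homogenized system. Let $L_\eps=-\p_xa^\eps\p_x$ with Dirichlet conditions. Denote its eigenvalues by $\lambda_k^\eps=(\omega_k^\eps)^2$, and its $L^2$-normalized eigenfunctions, with positive slope at $0$, by $\varphi_k^\eps$. The hypotheses on the coupling are the following.
\begin{itemize}
\item[(H1)] The vectors $b,Ab,\dots,A^{n-1}b$ form a basis of $\R^n$.
\item[(H2)] $A$ is symmetric, with eigenvalues $\theta_1<\dots<\theta_n$.
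\item[(H3)] The numbers $\lambda_k^0+\theta_i$, $k\ge1$, $1\le i\le n$, are positive and pairwise distinct.
\end{itemize}
We assume (H1) and (H2) throughout. Hypothesis (H3) involves only the homogenized system. All three hold for a single equation ($n=1$, $A=0$, $b=1$).

Let $X^s_\eps$ be the space with squared norm $\sum_k(\lambda_k^\eps)^s|\langle\phi,\varphi_k^\eps\rangle|^2$. Writing $u^r=\sum_{j=0}^{n-1}u^r_jA^jb$, we define the state space $\HH_\eps$ by
\[
\|U\|_{\HH_\eps}^2=\sum_{j=0}^{n-1}\big(\|u_j^0\|_{X_\eps^j}^2+\|u_j^1\|_{X_\eps^{j-1}}^2\big).
\]
With uniformly equivalent norms, this is $L^2\times H^{-1}$ for $n=1$ and $(L^2\times H^{-1})\times(H_0^1\times L^2)$ for $n=2$. The space cannot be enlarged: every null controllable datum in $(L^2\times H^{-1})^n$ belongs to $\HH_\eps$ (see Section \ref{sec:control}).

\begin{defn}
A function $f\in L^2(0,T)$ is a \emph{null control} for $U$ if $u(T,\cdot)=\p_tu(T,\cdot)=0$. The \emph{cost} $C_\eps(T)\in(0,\infty]$ is the least constant such that every $U\in\HH_\eps$ has a null control with $\|f\|_{L^2}\le C_\eps(T)\|U\|_{\HH_\eps}$. The system is \emph{uniformly controllable in time $T$} if $\limsup_{\eps\to0}C_\eps(T)<\infty$.
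\end{defn}

For each $x\in[0,1]$, consider the cell problem
\begin{equation}\label{cell}
-\p_y(a(x,y)\p_y\phi)=z^2\phi,\qquad y\in\R .
\end{equation}
Let $\Sigma(x)$ be the set of real $z$ for which it has a nonzero bounded solution. The set $(0,\infty)\setminus\Sigma(x)$ is the union of the gaps
\[
G_j(x)=(z_j^-(x),z_j^+(x)),\qquad j\ge1.
\]
A gap is \emph{open} if it is nonempty and \emph{closed} otherwise. A profile with finitely many open gaps is called \emph{finite-gap}. An \emph{edge state} of a profile is a nonzero solution of \eqref{cell} that vanishes at $y=0$ and decays as $y\to+\infty$. The conditions on the medium are the following.
\begin{itemize}
\item[(G1)] There is a finite set $J$ such that, for all $x\in[0,1]$, $G_j(x)$ is open if and only if $j\in J$.
\item[(G2)] $\p_xz_j^->0>\p_xz_j^+$ on $[0,1]$ for every $j\in J$.
\item[(G3)] The profile $a(0,\cdot)$ has no edge state.
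\end{itemize}
For $z\ge0$, let $\kappa(x,z)$ be the rotation number of \eqref{cell}, that is, $\pi$ times the mean number of zeros per period of a real solution. Put
\[
N(z)=\int_0^1\kappa(x,z)\rd x,\qquad T_*=2n\sup_{0\le z<z'}\frac{N(z')-N(z)}{z'-z}\in(0,\infty].
\]
On $\Sigma(x)$, the quantity $\p_z\kappa$ is the reciprocal of the group velocity. Under (G2), $2N'(z)$ is thus the time that a wave packet of frequency $z/\eps$ takes to travel from the control to the point where it turns, and back.

\begin{theorem}[Controllability]\label{thm:control}
Assume (H1)--(H3) and (G1)--(G3). Then $T_*<\infty$, and \eqref{sys} is uniformly controllable in every time $T>T_*$. If $T<T_*$, then $C_\eps(T)$ grows faster than any power of $1/\eps$.
\end{theorem}

For $U^\eps\in\HH_\eps$ and $U\in\HH_0$, write $U^\eps\rightharpoonup U$ if $\|U^\eps\|_{\HH_\eps}$ is bounded and each Fourier coefficient of $U^\eps$ in the basis $(\varphi_k^\eps)$ tends to the corresponding coefficient of $U$ in the basis $(\varphi_k^0)$. Write $U^\eps\to U$ if, in addition, the norms converge.

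\begin{theorem}[Homogenization]\label{thm:hom}
Assume (H1)--(H3) and (G1)--(G3), and let $T>T_*$. Let $f^\eps$ be the null control of minimal norm for $U^\eps$. If $U^\eps\rightharpoonup U$, then $f^\eps$ converges weakly in $L^2(0,T)$ to the null control of minimal norm for $U$ in the homogenized system. If $U^\eps\to U$, the convergence is strong. In particular, it is strong for every fixed $U\in L^2\times H^{-1}$ when $n=1$.
\end{theorem}

The next result shows that the conditions on the medium are essentially forced.

\begin{theorem}[Necessity]\label{thm:nec}
Assume (H1) and (H2). Suppose that, for some $T$ and some $s>0$, we have $C_\eps(T)\le\eps^{-s}$ along a sequence $\eps\to0$. Then:
\begin{itemize}
\item[(i)] $T\ge T_*$;
\item[(ii)] (G3) holds, and $G_j(x')\subset G_j(x)$ for all $j$ and all $x<x'$;
\item[(iii)] $\p_xz_j^-(x)>0>\p_xz_j^+(x)$ whenever $x<1$ and $G_j(x)$ is open;
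\item[(iv)] the profile $a(x,\cdot)$ is finite-gap for every $x>0$.
\end{itemize}
\end{theorem}

These theorems immediately give a characterization.

\begin{cor}\label{cor:iff}
Assume (H1)--(H3). Suppose that every gap which is open for some $x$ is open at $x=1$, with $\p_xz_j^\pm(1)\ne0$. Then \eqref{sys} is uniformly controllable in some time if and only if (G1)--(G3) hold. Otherwise the cost grows faster than any power of $1/\eps$, for every $T$.
\end{cor}

Our last theorem shows that such media lie close to every periodic medium.

\begin{theorem}[Grading a periodic medium]\label{thm:design}
Let $\bar a\in H^2(\TT)$ be positive and nonconstant, and let $\delta>0$ and $0<\eta\le1/2$. There is a positive $a\in C^\infty([0,1]\times\TT)$ that satisfies (G1)--(G3) and has the following properties.
\begin{itemize}
\item[(i)] The homogenized coefficient is unchanged: $a^0(x)=(\int_0^1\bar a^{-1})^{-1}$ for all $x$.
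\item[(ii)] $\|a(x,\cdot)-\bar a\|_{H^2(\TT)}\le\delta$ for $x\in[\eta,1]$. If $\bar a$ has no edge state, for instance if it is even, this holds for all $x\in[0,1]$.
\item[(iii)] The norms $\|a(x,\cdot)\|_{H^2}$ and $\|1/a\|_{L^\infty}$ are bounded in terms of $\bar a$ alone, and $T_*$ does not depend on $\eta$.
\end{itemize}
Moreover, for small $\delta$, every $C^2$ coefficient with $|a(x,y)-\bar a(y)|\le\delta$ for $x\ge1/2$ has $T_*\ge c\,\delta^{-1/2}$. If $\bar a$ is finite-gap, the construction achieves $T_*\le C\delta^{-1/2}$. Here $c$ and $C$ depend only on $\bar a$ and $n$.
\end{theorem}

\begin{rem}\label{rem:lame}
There are explicit examples of arbitrarily high contrast. Let $\mathsf k:[0,1]\to(0,1)$ be smooth with negative derivative, and put $\mathsf k_c=(1-\mathsf k^2)^{1/2}$. Let $E=E(\mathsf k)$ be the complete elliptic integral of the second kind. Define
\[
a(x,y)=\frac{\operatorname{dn}^4(s,\mathsf k(x))}{\mathsf k_c(x)^2},\qquad\text{where}\quad y=\frac1{2E}\int_0^s\operatorname{dn}^2(s',\mathsf k(x))\rd s'.
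\]
Then $a^0\equiv1$ and the profiles are even. In the variable $s$, the function $\phi\operatorname{dn}$ solves Lam\'e's equation with potential $2\mathsf k^2\operatorname{sn}^2-\mathsf k^2$ and spectral parameter $(z\mathsf k_c/2E)^2$. The only open gap of this equation is $(\mathsf k_c^2,1)$, so $G_1=(2E,2E/\mathsf k_c)$. Since $E$ has negative and $E/\mathsf k_c$ has positive derivative in $\mathsf k$, (G1)--(G3) hold.
\end{rem}

\begin{rem}
Two borderline situations are not decided here: a gap that closes at some $x\in(0,1]$, and a gap edge with zero derivative at $x=1$. We also make no claim at $T=T_*$.
\end{rem}

\subsection{Discussion}
The results of \cite{Castro} rest on the spectral asymptotics of \cite{CZ1,CZ2} and leave out the frequencies of order $1/\eps$. In higher dimensions, uniform observability is known at low frequencies; see \cite{Lebeau}, which allows locally periodic densities, and \cite{LS,GWW,HZ}. For locally periodic media, Allaire and Friz \cite{AF} showed that suitable critical points of the band functions trap waves. We are not aware of an earlier uniform boundary controllability result for the whole state space, without feedback, when the coefficient $a^\eps$ oscillates with amplitude of order one.

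The closest precedent is in numerical analysis, and we owe to it the idea of grading. Ervedoza, Marica and Zuazua \cite{EMZ} restore uniform observability of semi-discrete waves by refining the mesh towards the observed end. See also \cite{Aydin} for schemes without stop bands. The schemes in \cite{EMZ} have a single band. A continuous medium has infinitely many, and grading its period shifts the gaps instead of nesting them. The need to nest all gaps at once is what produces the finite-gap rigidity in Theorem \ref{thm:nec}. Our construction uses the Marchenko--Ostrovskii parametrization \cite{MO,Kor} and period-preserving deformations of the kind studied in \cite{GS}.

For constant coefficients, the factor $n$ in the control time and the use of different Sobolev spaces for different components appear in \cite{AdT}. Our system and hypotheses (H1), (H2) are taken from \cite{JS}, but we use no result of that paper. The Ingham--Beurling inequality is stated in \cite[Lemma 2.4]{JS} without divided differences. In that form it fails for $n\ge2$, because the frequencies $(\lambda_k+\theta_i)^{1/2}$, $1\le i\le n$, coalesce as $k\to\infty$. This is why our state space is not $(L^2\times H^{-1})^n$.

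\subsection{Outline}
Section \ref{sec:spec} contains spectral estimates that are uniform over the whole spectrum. In Section \ref{sec:control} we deduce the positive part of Theorem \ref{thm:control} and prove Theorem \ref{thm:hom}. Section \ref{sec:nec} proves Theorem \ref{thm:nec}, which contains the negative part of Theorem \ref{thm:control}. Section \ref{sec:design} proves Theorem \ref{thm:design}.

\section{Spectral estimates}\label{sec:spec}

Let $z=\eps\omega$. With $\psi=(\phi,a^\eps\phi'/\omega)^{\rm tr}$, the equation $-(a^\eps\phi')'=\omega^2\phi$ becomes
\begin{equation}\label{ode}
\eps\psi'=zH(x,x/\eps)\psi,\qquad H=\begin{pmatrix}0&1/a\\-1&0\end{pmatrix}.
\end{equation}
The \emph{frozen system} at $x$ is $\p_y\psi=zH(x,y)\psi$. Let $Y(x,y,z)$ be its fundamental matrix, with $Y(x,0,z)=I$. Put $M=Y(x,1,z)$ and $\Delta=\frac12\operatorname{tr}M$. The \emph{angle} of a nonzero real solution is a continuous function $\Theta$ with $\psi=|\psi|(\sin\Theta,\cos\Theta)^{\rm tr}$.

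We use the following facts of Floquet theory \cite{Eastham}.
\begin{itemize}
\item $\Delta\in[-1,1]$ exactly when $z\in\Sigma(x)$, and $(-1)^j\Delta>1$ on $G_j(x)$.
\item $\p_z\Delta\ne0$ at the ends of an open gap. Hence these ends are $C^2$ functions of $x$, and $M\ne\pm I$ there.
\item The function $\kappa$ is continuous, and nondecreasing in $z$. It equals $j\pi$ on $G_j(x)$. On each band it is strictly increasing and $\cos\kappa=\Delta$.
\item Over $K$ periods, the angle of a frozen solution increases by $K\kappa$, with an error of at most $\pi$.
\end{itemize}
Differentiating \eqref{ode} in $z$ gives, for any smooth family of solutions,
\begin{equation}\label{wronsk}
\eps\,\p_x\big(|\psi|^2\p_z\Theta\big)=\psi_1^2+\psi_2^2/a^\eps .
\end{equation}

\begin{lemma}\label{lem:weyl}
For fixed $z\ge0$ and $x_1\in[0,1]$, we have $\eps(\Theta(x_1)-\Theta(0))\to\int_0^{x_1}\kappa(x,z)\rd x$ as $\eps\to0$, uniformly over the nonzero real solutions of \eqref{ode}.
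\end{lemma}

\begin{proof}
On a block of $K$ periods near $x$, the increment of $\Theta$ differs by $o(1)$ from that of a frozen solution. It therefore differs from $K\kappa(x,z)$ by at most $\pi+o(1)$. Sum over the blocks, let $\eps\to0$, and then let $K\to\infty$.
\end{proof}

The main estimate of this section is the following.

\begin{prop}\label{prop:key}
Assume (G1)--(G3). Let $\psi$ solve \eqref{ode} with $\psi(0)=(0,1)^{\rm tr}$ and $\Theta(0)=0$. There are $C,\eps_0>0$ and numbers $d_\eps$ with $|d_\eps|\le C$ such that, for all $z\ge0$ and $\eps<\eps_0$,
\begin{equation}\label{key}
\int_0^1|\psi|^2\rd x\le C|\psi(1)|^2,\qquad\Big|\Theta(1)-\frac{N(z)}\eps-d_\eps z\Big|\le C .
\end{equation}
\end{prop}

The proof needs three lemmas. The first treats all bands, closed gaps and high frequencies at once.

\begin{lemma}\label{lem:band}
Assume (G1). Let $I\subset[0,\infty)$ be a closed interval, possibly unbounded, that does not meet $\overline{G_j(x)}$ for $j\in J$ and $x\in[x_1,1]$. Then, uniformly for $z\in I$, nonzero real solutions of \eqref{ode} satisfy $|\psi(x)|\le C|\psi(1)|$ on $[x_1,1]$, and
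\[
\Theta(1)-\Theta(x_1)=\frac1\eps\int_{x_1}^1\kappa(x,z)\rd x+d_\eps z+O(1),
\]
where $d_\eps$ is bounded and independent of $z$.
\end{lemma}

\begin{proof}
For complex $z$, frozen solutions satisfy
\[
\p_y\im(\psi_2\bar\psi_1)=-(\im z)\big(|\psi_1|^2+|\psi_2|^2/a\big).
\]
If $z\notin\R$, it follows that the ratio $\psi_2/\psi_1$ lies in opposite open half-planes for the decaying and the growing Floquet solution. The same holds for the two conjugate Floquet solutions when $z\in\R$ and $|\Delta|<1$. Let $m(x,y,z)$ be the ratio with $\im m>0$. The eigenvalues of $M$ are simple at these points, so $m$ is holomorphic in $z$ and $C^1$ in $(x,y)$. It is $1$-periodic in $y$, and
\begin{equation}\label{ric}
\p_ym=-z-zm^2/a .
\end{equation}

Outside the sets $\pm\overline{G_j(x)}$, $j\in J$, the function $m(x,y,\cdot)$ is undefined only at isolated points, namely $0$ and the closed gaps. Since $(m-i)/(m+i)$ is bounded, these singularities are removable, and $\im m>0$ there by the maximum principle. As $J$ is finite, $\infty$ is now an isolated singularity, and it is removable in the same way.

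Near any of these points, represent $m$ by Cauchy's formula on a circle that meets $\R$ only where $|\Delta|<1$. The same circle serves for nearby $x$. Hence the extension is jointly $C^1$. By compactness, for $z\in I$ and $x\in[x_1,1]$, the function $m$ is bounded in $C^1_{x,y}$ and $\im m\ge c>0$. Moreover $m(z)-m(\infty)=O(1/z)$ in $C^1_{x,y}$ as $z\to\infty$.

Now let $\psi$ solve \eqref{ode}, and set $\Xi=\psi_2-m(x,x/\eps,z)\psi_1$. Then $|\Xi|\asymp|\psi|$, and \eqref{ric} gives
\begin{equation}\label{Xi}
\frac{\Xi'}\Xi=-\frac{zm}{\eps a}-\frac{\psi_1\p_xm}{\Xi}=-\frac{zm}{\eps a}+O(1).
\end{equation}
Also $\p_y\log\im m=-2z\re m/a$. So $\log(|\Xi|^2/\im m)$ has bounded derivative in $x$, which proves the first assertion.

The numbers $\bar\Xi$ and $e^{i\Theta}$ never point in opposite directions, so $\arg\bar\Xi-\Theta$ is bounded. With $F=z\im m/a$, \eqref{Xi} gives
\[
\Theta(1)-\Theta(x_1)=\frac1\eps\int_{x_1}^1F(x,x/\eps,z)\rd x+O(1).
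\]
The same computation for the frozen system shows that $\kappa=\int_0^1F\rd y$. Write $F=zF_\infty+F_1$ with $F_\infty=\im m(\infty)/a$. Both $F_\infty$ and $F_1$ are bounded in $C^1_{x,y}$. Replacing such a function by its mean in $y$ changes its integral along $y=x/\eps$ by $O(\eps)$. This proves the second assertion.
\end{proof}

Near an open gap we use a normal form. It does not require (G1)--(G3).

\begin{lemma}\label{lem:nf}
Let $x'\le x''$. Suppose that $z_0\in G_j(x)$ for $x'\le x<x''$, and that $z_0$ lies in the closure of the open gap $G_j(x'')$. For $(x,z)$ near $[x',x'']\times\{z_0\}$, there are a real function $\mu(x,z)$ and a real invertible matrix $P(x,y,z)$, both $C^2$ in $(x,z)$, with
\[
P(x,y+1,z)=(-1)^jP(x,y,z),\qquad\cos\sqrt\mu=(-1)^j\Delta,
\]
such that the substitution $\psi=P(x,x/\eps,z)\xi$ turns \eqref{ode} into
\begin{equation}\label{nf}
\eps\xi'=B_0\xi+O(\eps|\xi|),\qquad B_0=\begin{pmatrix}0&1\\-\mu&0\end{pmatrix}.
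\end{equation}
The frozen system becomes $\p_y\xi=B_0\xi$. There are constants $l\in\mathbb Z$ and $\iota=\pm1$ such that the angle $\alpha$ of $\xi$ satisfies
\begin{equation}\label{angles}
\Theta=\pi lx/\eps+\iota\alpha+O(1),\qquad\text{and}\qquad\kappa=\pi l+\iota\sqrt{\mu_+}.
\end{equation}
\end{lemma}

\begin{proof}
At $z=z_0$, the eigenvalues of $(-1)^jM$ are positive for $x\in[x',x'']$. Let $B$ be its principal logarithm, which is defined nearby, real, traceless and nonzero. With $\mu=\det B$ we have $B^2=-\mu I$.

The symmetric matrix of the quadratic form $g\mapsto\det(Bg\,|\,g)$ is nonzero and has determinant $\mu$. At $z=z_0$, this determinant is negative on $[x',x'')$ and nonpositive at $x''$. So the matrix has a simple eigenvalue that stays nonzero on $[x',x'']$, and hence nearby. Let $g$ be a corresponding unit eigenvector. Then $S=(Bg\,|\,g)$ is invertible and $S^{-1}BS=B_0$. Take $P=Ye^{-yB}S$. The error in \eqref{nf} is $-\eps P^{-1}(\p_xP)\xi$.

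Consider the angle of $P(x,y,z)(\sin\alpha,\cos\alpha)^{\rm tr}$ as a continuous function of all its variables. It increases by a fixed multiple $\pi l$ of $\pi$ when $y$ increases by $1$. It increases by $\iota\pi$ when $\alpha$ increases by $\pi$. This proves the first formula in \eqref{angles}. The second follows by applying it to the frozen system, for which $\alpha$ has mean speed $\sqrt{\mu_+}$.
\end{proof}

The third lemma carries a solution through a turning point. We write
\begin{equation}\label{pq}
\nu=|\mu|^{1/2},\qquad p=\nu\xi_1+\xi_2,\qquad q=\nu\xi_1-\xi_2 .
\end{equation}
Where $\mu<0$, these are the growing component $p$ and the decaying component $q$.

\begin{lemma}\label{lem:turn}
Let $K_0\ge1$ and $\|\mu\|_{C^2[0,x_1]}\le K_0$. Assume that $\mu'\ge1/K_0$ wherever $\mu\ge-1/K_0$. Let $\xi$ be real and nonzero, with $|\eps\xi'-B_0\xi|\le K_0\eps|\xi|$. If $\mu(0)<0$, assume that $|q(0)|\le K_0|p(0)|$. Then, for small $\eps$ and with constants depending only on $K_0$,
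\[
\int_0^{x_1}|\xi|^2\rd x\le C|\xi(x_1)|^2,\qquad\alpha(x_1)-\alpha(0)=\frac1\eps\int_0^{x_1}\sqrt{\mu_+}\rd x+O(1).
\]
\end{lemma}

\begin{proof}
Fix a large $K=K(K_0)$. For small $\eps$, the sets
\[
\{\mu\le-K\eps^{2/3}\},\qquad\{|\mu|\le K\eps^{2/3}\},\qquad\{\mu\ge K\eps^{2/3}\}
\]
are consecutive intervals, some of which may be empty. Put $\mathcal E=(|\mu|+\eps^{2/3})\xi_1^2+\xi_2^2$. We show that on each interval, with right endpoint $x_r$,
\begin{equation}\label{zone}
\sup\mathcal E+\int|\xi|^2\rd x\le C\mathcal E(x_r),
\end{equation}
and that the formula for the angle holds there. Multiplying $\xi_1$ by a positive function changes the angle by less than $\pi/2$, so such rescalings are harmless.

\emph{First interval.} Here $|\nu'|\le C/\nu$, $|\xi|\le C(|p|+|q|)/\nu$ and $\eps\nu^{-3}\le K^{-3/2}$. Therefore
\[
|\eps p'-\nu p|+|\eps q'+\nu q|\le CK^{-3/2}\nu(|p|+|q|),
\]
with $C$ independent of $K$. For large $K$, the cone $|q|\le K_0|p|$ is invariant, and in it $\eps(\log|p|)'\ge\nu/2\ge\eps^{1/3}/2$. Thus $\mathcal E\asymp p^2$, and
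\[
|\xi(x)|^2\le C\eps^{-2/3}e^{-(x_r-x)\eps^{-2/3}}p(x_r)^2 .
\]
This gives \eqref{zone}. The angle changes by $O(1)$, since $p$ does not vanish.

\emph{Second interval.} Its length is $O(\eps^{2/3})$. The vector $(\eps^{1/3}\xi_1,\xi_2)$ has derivative at most $C\eps^{-2/3}$ times its length. So $\mathcal E$ changes by a bounded factor and the angle changes by $O(1)$. Since $|\xi|^2\le\eps^{-2/3}\mathcal E$, \eqref{zone} follows. Also $\eps^{-1}\int\sqrt{\mu_+}=O(1)$ on this interval.

\emph{Third interval.} Write $(\nu\xi_1,\xi_2)=r(\sin\tilde\alpha,\cos\tilde\alpha)$, so that $r^2\asymp\mathcal E$. Then
\[
(r^2)'=\mu'\xi_1^2+O(r^2/\nu),\qquad\tilde\alpha'=\frac\nu\eps+\frac{\mu'}{4\mu}\sin2\tilde\alpha+O(1/\nu).
\]
Since $\mu'\ge1/K_0$, we have $\int\nu^{-1}\rd x\le C$. Gronwall's inequality gives $r\le Cr(x_1)$. Integrating the first equation then gives $\int\xi_1^2\le Cr(x_1)^2$, and \eqref{zone} follows.

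By the second equation, $1=\eps\tilde\alpha'/\nu+O(\eps\mu^{-3/2})$. Hence
\[
\frac{\mu'}{4\mu}\sin2\tilde\alpha=-\frac{\eps\mu'}{8\mu^{3/2}}(\cos2\tilde\alpha)'+O(\eps\mu^{-5/2}).
\]
We have $\eps\mu^{-3/2}\le1$ and $\int\eps\mu^{-5/2}\rd x\le C$. An integration by parts shows that the integral of the left side is $O(1)$. This proves the formula for the angle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
For $z\ge Z$ with $Z$ large, apply Lemma \ref{lem:band} with $x_1=0$. This defines $d_\eps$. On $[0,Z]$ the term $d_\eps z$ is bounded. By compactness it suffices to prove \eqref{key} for $z$ near a given $z_0\in[0,Z]$. If $z_0\notin\overline{G_j(0)}$ for all $j\in J$, then Lemma \ref{lem:band} again applies on $[0,1]$, by (G2).

Suppose that $z_0\in\overline{G_j(0)}$ with $j\in J$. By (G2), the set of $x$ with $z_0\in\overline{G_j(x)}$ is an interval $[0,x_0]$, and $z_0\in G_j(x)$ for $x<x_0$. Let $x_1=1$ if $x_0=1$. Otherwise take $x_1$ slightly larger than $x_0$. For $z$ near $z_0$, Lemma \ref{lem:nf} applies on $[0,x_1]$, and Lemma \ref{lem:band} applies on $[x_1,1]$ if $x_1<1$.

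The function $\mu$ is negative exactly in the gap, and $\p_z\mu\ne0$ at its ends. So (G2) implies $\p_x\mu>0$ where $\mu=0$. Hence $\mu(\cdot,z)$ satisfies the assumptions of Lemma \ref{lem:turn}, uniformly for $z$ near $z_0$.

It remains to check the cone condition. The vector $\xi(0)=P(0,0,z)^{-1}(0,1)^{\rm tr}$ is a nonzero $C^1$ function of $z$, independent of $\eps$. There are two cases.
\begin{itemize}
\item If $z_0\in G_j(0)$, then $p(0)\ne0$ at $z_0$. Indeed, otherwise the frozen solution would be an edge state. The condition follows by continuity.
\item If $z_0$ is an end of $G_j(0)$, then $\nu(0,z)^2\asymp|z-z_0|$. Let $z\to z_0$ inside the gap. If $\xi_2(0)\ne0$ at $z_0$, then $q(0)/p(0)\to-1$. Otherwise $\xi_2(0)=O(\nu^2)$ while $\xi_1(0)$ stays away from zero, and $q(0)/p(0)\to1$.
\end{itemize}
Thus Lemma \ref{lem:turn} applies. Together with \eqref{angles} and Lemma \ref{lem:band}, it gives \eqref{key}.
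\end{proof}

Let $\beta_k^\eps=a^\eps(1)(\varphi_k^\eps)'(1)$.

\begin{cor}\label{cor:spec}
Assume (G1)--(G3). Then $T_*<\infty$. For small $\eps$ and all $k\ge1$,
\[
\omega_{k+1}^\eps-\omega_k^\eps\ge c,\qquad|\beta_k^\eps|^2\ge c\lambda_k^\eps .
\]
Every interval of length $R$ contains at most $\big(\frac{T_*}{2\pi n}+C\eps\big)R+C$ of the numbers $\omega_k^\eps$.
\end{cor}

\begin{proof}
The number $\omega_k^\eps$ is the value of $\omega$ at which $\Theta(1)=k\pi$. By \eqref{wronsk} and \eqref{key},
\[
0<\p_\omega\Theta(1)=\eps\,\p_z\Theta(1)\le C.
\]
This gives the gap. It also shows that $N=\lim\eps\Theta(1)$ is Lipschitz. At $\omega=\omega_k^\eps$ we have $|\beta_k^\eps|^2/\lambda_k^\eps=|\psi(1)|^2/\|\psi_1\|_{L^2}^2\ge1/C$. The count follows from the second estimate in \eqref{key}.
\end{proof}

\section{Uniform bounds for the control and homogenization}\label{sec:control}

We first recall some elementary facts, which hold for any $a$. By the min-max principle, $\lambda_k^\eps\asymp k^2$ uniformly in $\eps$. The flux $a^\eps(\varphi_k^\eps)'$ vanishes somewhere and has derivative $-\lambda_k^\eps\varphi_k^\eps$, so $|\beta_k^\eps|\le\lambda_k^\eps$. Since $1/a^\eps\rightharpoonup1/a^0$, solutions of \eqref{ode} converge uniformly for bounded $\omega$. Hence, for each $k$,
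\begin{equation}\label{conv}
\lambda_k^\eps\to\lambda_k^0,\qquad\beta_k^\eps\to\beta_k^0 .
\end{equation}
We drop the superscript $\eps$ when no confusion can arise.

The adjoint system is $\p_{tt}w+L_\eps w+Aw=0$, with data $W=(w^0,w^1)$. Its observation is
\[
\OO w=a^\eps(1)\langle b,\p_xw(\cdot,1)\rangle .
\]
Put $w_j=\langle w,A^jb\rangle$. The dual of $\HH_\eps$ is identified with the space $\HH_\eps'$ with norm
\[
\|W\|_{\HH_\eps'}^2=\sum_{j=0}^{n-1}\big(\|w_j^0\|_{X_\eps^{1-j}}^2+\|w_j^1\|_{X_\eps^{-j}}^2\big).
\]
We have $\p_{tt}w_j+L_\eps w_j=-w_{j+1}$, and $w_n$ is a linear combination of $w_0,\dots,w_{n-1}$. So the adjoint system is well posed in $\HH_\eps'$. The component $w_0$ solves a scalar wave equation with finite energy data and a source in $C([0,T];L^2)$. By the usual hidden regularity estimate, $W\mapsto\OO w$ is bounded from $\HH_\eps'$ to $L^2(0,T)$ for each fixed $\eps\ge0$.

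Integration by parts shows that $f$ is a null control for $U$ if and only if
\begin{equation}\label{dual}
\int_0^Tf\,\OO w\rd t=\langle u^1,w^0\rangle-\langle u^0,w^1\rangle
\end{equation}
for all $W$ with finitely many modes. In particular, null controllable data belong to $\HH_\eps$. By the Hilbert Uniqueness Method \cite{Lions}, $C_\eps(T)$ is the best constant in
\begin{equation}\label{obs}
\|W\|_{\HH_\eps'}\le C_\eps(T)\|\OO w\|_{L^2(0,T)} .
\end{equation}
When it is finite, the null control of minimal norm has the form $\OO\hat w$ with $\hat W\in\HH_\eps'$. Conversely, any null control of this form has minimal norm, by \eqref{dual}. We may use complex solutions in \eqref{obs}.

By (H1), the eigenvectors $v_i$ of $A$ can be normalized so that $\langle b,v_i\rangle=1$. Put $\sigma_{k,i}=(\lambda_k+\theta_i)^{1/2}$. When these numbers are positive, the solutions are
\begin{equation}\label{modes}
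w=\sum_{k,i,\pm}c_{k,i}^\pm e^{\pm {\rm i}\sigma_{k,i}t}\varphi_kv_i,\qquad
\OO w=\sum_{k,\pm}\beta_kg_k^\pm,\qquad g_k^\pm=\sum_ic_{k,i}^\pm e^{\pm {\rm i}\sigma_{k,i}t}.
\end{equation}
We need the Ingham--Beurling inequality with a constant that is uniform over families of frequencies.

\begin{lemma}\label{lem:ib}
Let $\Lambda\subset\R$ be a union of groups $\Lambda_l$, each with at most $n$ points, at mutual distances at least $\gamma_0>0$. Suppose that every interval of length $R$ contains at most $DR+C_0$ points of $\Lambda$, and let $T>2\pi D$. Then all finite sums with $g_l\in\operatorname{span}\{e^{{\rm i}\sigma t}:\sigma\in\Lambda_l\}$ satisfy
\[
\Big\|\sum_lg_l\Big\|_{L^2(0,T)}^2\ge c\sum_l\|g_l\|_{L^2(0,T)}^2,
\]
where $c>0$ depends only on $n,\gamma_0,D,C_0,T$.
\end{lemma}

\begin{proof}
We use the following theorem \cite[Theorem 1.5]{BKL}; see also \cite[Chapter 9]{KL}. Let an increasing real sequence satisfy $\sigma_{k+n}-\sigma_k\ge n\gamma$ with $\gamma>0$, and have upper uniform density $D^+$. Split it into chains, that is, maximal runs with consecutive distances less than $\gamma$. If $T>2\pi D^+$, the divided differences of $\sigma\mapsto e^{{\rm i}\sigma t}$ along the chains form a Riesz sequence in $L^2(0,T)$.

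Take $\gamma=\gamma_0/n$. Each chain then lies in one group, and the divided differences are uniformly bounded on $(0,T)$. So the inequality holds for each grouped set of upper density at most $D$, with a constant that may depend on the set.

Suppose that no uniform constant exists. Then there are finite sets $\Lambda^{(r)}$, $r\ge1$, satisfying the hypotheses, for which the best constant tends to zero. Translating frequencies does not change this constant. Place translates of these sets one after another, leaving a space of length $r+\gamma_0$ after the $r$th. An interval of length $R\ge1$ meets $O(\sqrt R)$ of them. So their union has upper density at most $D$, and the inequality holds for the union. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control} for $T>T_*$]
We apply Lemma \ref{lem:ib} to the groups $\{\sigma_{k,i}\}_i$ and $\{-\sigma_{k,i}\}_i$. We have $|\sigma_{k,i}-\omega_k|\le C/k$. By Corollary \ref{cor:spec}, the groups are uniformly separated beyond a fixed index. The remaining ones are uniformly separated for small $\eps$, by \eqref{conv} and (H3). Corollary \ref{cor:spec} also gives the counting hypothesis, with a fixed $D$ such that $T_*<2\pi D<T$. Therefore
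\begin{equation}\label{low}
\|\OO w\|_{L^2(0,T)}^2\ge c\sum_{k,\pm}\lambda_k\|g_k^\pm\|_{L^2(0,T)}^2 .
\end{equation}

Write $g_k^\pm=e^{\pm {\rm i}\omega_kt}h$. The function $h$ solves a constant coefficient differential equation of order $n$ whose characteristic roots are uniformly bounded. By compactness of this family of equations, $\|h\|_{C^{2n}[0,T]}\le C\|h\|_{L^2(0,T)}$.

The $k$th Fourier coefficient of $w_j$ is $(-\p_t^2-\lambda_k)^j(g_k^++g_k^-)$, and
\[
(\p_t^2+\lambda_k)(e^{\pm {\rm i}\omega_kt}h)=e^{\pm {\rm i}\omega_kt}(h''\pm2{\rm i}\omega_kh').
\]
Thus, for $r=0,1$ and $j<n$,
\[
|\langle w_j^r,\varphi_k\rangle|\le C\omega_k^{j+r}\sum_\pm\|g_k^\pm\|_{L^2(0,T)}.
\]
Summing, $\|W\|_{\HH_\eps'}^2$ is at most a constant times the right side of \eqref{low}. This proves \eqref{obs} with a uniform constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Weighted Fourier coefficients identify all the spaces $\HH_\eps$ and $\HH_\eps'$ with a fixed $\ell^2$ space. The two notions of convergence of data then become weak and strong convergence in $\ell^2$.

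Write $f^\eps=\OO\hat w^\eps$. By Theorem \ref{thm:control} and \eqref{obs}, both $f^\eps$ and $\hat W^\eps$ are bounded. Along a subsequence, $f^\eps\rightharpoonup f$ and $\hat W^\eps\rightharpoonup\hat W\in\HH_0'$. Pass to the limit in \eqref{dual} for a single mode, using \eqref{conv}. This shows that $f$ is a null control for $U$ in the homogenized system.

The products $\beta_kc_{k,i}^\pm$ in the expansion \eqref{modes} of $\OO\hat w^\eps$ converge for each $k$. They are bounded by a fixed power of $k$, while $\sigma_{k,i}\asymp k$. Testing against a function in $C_c^\infty(0,T)$ and using dominated convergence, we obtain $f=\OO\hat w$. Hence $f$ is the null control of minimal norm. Since it is unique, the whole family converges weakly.

If $U^\eps\to U$, then \eqref{dual} gives
\[
\|f^\eps\|^2=\langle u^{1,\eps},\hat w^{0,\eps}\rangle-\langle u^{0,\eps},\hat w^{1,\eps}\rangle\longrightarrow\langle u^1,\hat w^0\rangle-\langle u^0,\hat w^1\rangle=\|f\|^2 ,
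\]
so the convergence is strong.

Finally, let $n=1$ and fix $U\in L^2\times H^{-1}$. We have $\varphi_k^\eps\rightharpoonup\varphi_k^0$ and $L_\eps^{-1}u^1\rightharpoonup L_0^{-1}u^1$ in $H_0^1$. So the Fourier coefficients converge, and so does $\|u^1\|_{X_\eps^{-1}}^2=\langle u^1,L_\eps^{-1}u^1\rangle$.
\end{proof}

\section{Necessity of nested gaps and of finite-gap profiles}\label{sec:nec}

We first record the Liouville transformation. For a positive profile $a\in H^2(\TT)$, put
\begin{equation}\label{liou}
\ell=\int_0^1a^{-1/2}\rd y,\qquad s=\frac1\ell\int_0^ya^{-1/2},\qquad\rho(s)=(\ell^2a(y))^{1/4},\qquad Q=\frac{\rho''}\rho .
\end{equation}
Then $\rho\phi$ solves Hill's equation $-\chi''+Q\chi=\ell^2z^2\chi$, which has period $1$ in $s$. Let $\bar Q$ be the mean of $Q$. The classical asymptotics \cite{Eastham} are
\begin{gather}
\Delta=\cos\ell z+\frac{\bar Q\sin\ell z}{2\ell z}+O\big(|z|^{-2}e^{\ell|\im z|}\big),\qquad|z|\to\infty,\label{asy1}\\
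\ell^2(z_j^\pm)^2=\pi^2j^2+\bar Q+o(1),\qquad j\to\infty.\label{asy2}
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We prove the four assertions in order. For the first two, we construct adjoint solutions that violate \eqref{obs} with a polynomial constant. The symbol $O(\eps^\infty)$ means $O(\eps^r)$ for every $r$.

\medskip\noindent\textbf{Claim I.} $T\ge T_*$.

\smallskip\noindent\textit{Proof of the claim.}
We use a dimension count in the manner of Landau \cite{Landau}. If $T<T_*$, there are $0<z_1<z_2$, $T'>T$ and $\tau>0$ with
\[
2n(N(z_2)-N(z_1))>T'(z_2-z_1+2\tau).
\]
Consider \eqref{modes} with $c^-=0$ and with $c^+$ supported on the indices with $\eps\omega_k\in[z_1,z_2]$. By Lemma \ref{lem:weyl}, the number of free coefficients is
\[
\frac{n(N(z_2)-N(z_1))+o(1)}{\pi\eps}.
\]
Take a smooth function $\zeta$ equal to $1$ on $[0,T]$ and compactly supported in an open interval of length $T'$. Expand $\zeta\,\OO w$ in a Fourier series on that interval. The number of its frequencies in $[(z_1-\tau)/\eps,(z_2+\tau)/\eps]$ is $T'(z_2-z_1+2\tau)/(2\pi\eps)+O(1)$. This is smaller than the number of free coefficients. So we can choose $c^+$, of unit Euclidean norm, such that all these Fourier coefficients vanish.

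The remaining coefficients have $\ell^2$ norm $O(\eps^\infty)$, because $\zeta$ is smooth, $\sigma_{k,i}=\omega_k+O(\eps)$ and $|\beta_k|\le C\eps^{-2}$. Hence $\|\OO w\|_{L^2(0,T)}=O(\eps^\infty)$. On the other hand, $\langle w_j^0,\varphi_k\rangle=\sum_i\theta_i^jc_{k,i}^+$, and the Vandermonde matrix is invertible. So $\|W\|_{\HH_\eps'}\ge c\eps^n$, which contradicts the assumption.

\medskip\noindent\textbf{Claim II.} Condition (G3) holds and the gaps are nested.

\smallskip\noindent\textit{Proof of the claim.}
Suppose that $z_0\in G_j(x)$ for $x\in[x_3,x_2]$, where $0\le x_3<x_2<1$. Apply Lemma \ref{lem:nf} for $z$ in a small compact interval $I$ centered at $z_0$. In the variables \eqref{pq} we have $\nu\ge c$ and
\[
|\eps p'-\nu p|+|\eps q'+\nu q|\le C\eps(|p|+|q|).
\]
Let $\psi(\cdot,z)$ solve \eqref{ode} with $p(x_2)=0$ and $q(x_2)=1$. For large $C_1$, the cone $|p|\le C_1\eps|q|$ is invariant as $x$ decreases. Hence
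\begin{equation}\label{decay}
|p|\le C_1\eps|q|,\qquad|\psi(x)|\le Ce^{-c(x-x_3)/\eps}|\psi(x_3)|\qquad\text{on }[x_3,x_2].
\end{equation}

We show that, for small $\eps$ in the given sequence, $\psi_1(0,z)\ne0$ for all $z\in I$. Suppose that $\psi_1(0,z)=0$. Let $\phi$ be $\psi_1$ times a fixed smooth cutoff that equals $1$ on $[0,(x_2+x_3)/2]$ and is supported in $[0,x_2)$. Integrating over one period gives $\|\phi\|_{L^2}^2\ge c\eps|\psi(x_3)|^2$. So \eqref{decay} yields
\[
\|(L_\eps-z^2/\eps^2)\phi\|_{L^2}=O(\eps^\infty)\|\phi\|_{L^2}.
\]
The adjoint solution with $W=(\phi v_1,0)$ is
\[
w=\cos(\sigma t)\,\phi v_1+\tilde wv_1,\qquad\sigma^2=z^2/\eps^2+\theta_1 .
\]
The first term vanishes near $x=1$. The function $\tilde w$ has zero initial data and a source of size $O(\eps^\infty)\|\phi\|$. The energy estimate and the multiplier $x\p_x\tilde w$ bound its boundary derivative, losing only a power of $\eps$, since $|(a^\eps)'|\le C/\eps$. Thus $\|\OO w\|=O(\eps^\infty)\|\phi\|$, whereas $\|W\|_{\HH_\eps'}\ge c\|\phi\|$. This is a contradiction.

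Now suppose that $a(0,\cdot)$ has an edge state at $z_0$. Take $x_3=0$ and $x_2$ small. By \eqref{decay}, the direction of $\psi(0,z)$ is within $O(\eps)$ of the direction of the decaying frozen solution. The angle of the latter at $y=0$ is strictly decreasing in $z$, as one sees by integrating the frozen version of \eqref{wronsk} over $(0,\infty)$. At $z_0$ this angle is a multiple of $\pi$. The intermediate value theorem gives a zero of $\psi_1(0,\cdot)$ in $I$, which is impossible. Hence (G3) holds.

Next suppose that $z_0\in\Sigma(x_1)\cap G_j(x_2)$ with $x_1<x_2$. We may assume $x_2<1$, and we take $x_3$ close to $x_2$. The function $\kappa(x_1,\cdot)$ is not constant on $I$. So $\int_0^{x_2}\kappa(x,z)\rd x$ takes different values at the two ends of $I$. The angle of $\psi(x_2,z)$ varies by $O(1)$ over $I$. By Lemma \ref{lem:weyl}, the angle of $\psi(0,z)$ therefore varies by at least $c/\eps$. Again $\psi_1(0,\cdot)$ has a zero in $I$, which is impossible.

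Thus, if $z\in G_j(x')$, then $z\notin\Sigma(x)$ for all $x\le x'$. On $[0,x']$, the continuous function $\kappa(\cdot,z)$ takes values in $\pi\mathbb Z$, so it equals $j\pi$. This proves that $G_j(x')\subset G_j(x)$.

\medskip\noindent\textbf{Claim III.} The edges of an open gap have nonzero derivative at every $x_0<1$.

\smallskip\noindent\textit{Proof of the claim.}
Suppose that $\p_xz_j^+(x_0)=0$, and put $z_0=z_j^+(x_0)$. For $x\in[x_0,x_0+\tau]$ with $\tau$ small, Claim II gives
\[
z_0-C(x-x_0)^2\le z_j^+(x)\le z_0 .
\]
Just above the edge,
\[
\p_z\kappa=\frac{|\p_z\Delta|}{\sqrt{1-\Delta^2}}\ge c\,(z-z_j^+(x))^{-1/2}.
\]
Hence, for small $h>0$,
\[
\frac{N(z_0+h)-N(z_0)}h\ge c\int_0^\tau\frac{{\rm d}x}{\sqrt{h+Cx^2}}\ge c\log\frac1h .
\]
So $T_*=\infty$, contrary to Claim I. The lower edge is treated in the same way. The signs in (iii) follow from Claim II.

\medskip\noindent\textbf{Claim IV.} For each $x'>0$, only finitely many gaps are open at $x'$.

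\smallskip\noindent\textit{Proof of the claim.}
Otherwise $G_j(0)\cap G_j(x')\ne\emptyset$ for infinitely many $j$. By \eqref{asy2}, the two profiles then have the same $\ell$ and the same $\bar Q$.

Let $\gamma(x,z)\ge0$ be the logarithm of the spectral radius of $M(x,z)$. It is continuous on $\mathbb C$, vanishes exactly on $\Sigma(x)$, and is harmonic elsewhere. By \eqref{asy1}, $\gamma-\ell|\im z|$ is bounded, and
\[
\gamma(x,it)=\ell t+\frac{\bar Q}{2\ell t}+O(t^{-2}),\qquad t\to+\infty .
\]
Put $h=\gamma(0,\cdot)-\gamma(x',\cdot)$. This function is bounded, and $t\,h(it)\to0$. Since $\Sigma(0)\subset\Sigma(x')$, it is harmonic off $\Sigma(x')$ and nonnegative on $\Sigma(x')$. The maximum principle for bounded harmonic functions gives $h\ge0$ everywhere. By Poisson's formula and monotone convergence,
\[
0=\lim_{t\to\infty}t\,h(it)=\lim_{t\to\infty}\frac1\pi\int_\R\frac{t^2h(z)}{t^2+z^2}\rd z=\frac1\pi\int_\R h(z)\rd z .
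\]
So $h=0$ on $\R$, and $\Sigma(0)=\Sigma(x')$. By Claim II, the open gaps are constant on $[0,x']$. This contradicts Claim III and completes the proof of the theorem.
\end{proof}

\section{Controllability of all initial data by grading a periodic medium}\label{sec:design}

We recall the inverse spectral theorem that we need. Let $V\in L^2(\TT)$ be real with mean zero, and consider $-\chi''+V\chi=\lambda\chi$. Let $\mathfrak m_j$ be the $j$th Dirichlet eigenvalue on $(0,1)$, and let $\chi_j$ be its eigenfunction with $\chi_j'(0)=1$. Let $\mathfrak c_j$ be the critical point of the half-trace in the $j$th, possibly degenerate, gap. Define $t_j\ge0$ by requiring that $\cosh t_j$ be the modulus of the half-trace at $\mathfrak c_j$. Put $h_j=(h_{c,j},h_{s,j})$, where
\[
h_{s,j}=\log|\chi_j'(1)|,\qquad h_{c,j}=(t_j^2-h_{s,j}^2)^{1/2}\operatorname{sign}(\mathfrak c_j-\mathfrak m_j).
\]
Thus $|h_j|=t_j$.

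\begin{theorem}[Marchenko--Ostrovskii \cite{MO}, Korotyaev \cite{Kor}; see also \cite{Kor2}]\label{thm:mo}
The map $V\mapsto h=(h_j)_{j\ge1}$ is a real analytic isomorphism from the mean-zero real functions in $L^2(\TT)$ onto the Hilbert space $\{h:\sum_jj^2|h_j|^2<\infty\}$.
\end{theorem}

The $j$th gap is closed exactly when $h_j=0$. The solution $\chi_j$ has Floquet multiplier $\chi_j'(1)$. So the $j$th gap contains an edge state exactly when $h_{s,j}<0$. For even potentials, $h_{s,j}=0$ for all $j$.

\begin{proof}[Proof of Theorem \ref{thm:design}]
Let $\bar a^0=(\int_0^1\bar a^{-1})^{-1}$.

\medskip\noindent\textbf{Step 1. Profiles with a prescribed homogenized coefficient.}
Given $h$, let $V_h$ be the corresponding potential. Let $\rho>0$ be its periodic ground state, normalized by $\int_0^1\rho^2=1$. Define
\[
\ell^{-2}=\bar a^0\int_0^1\rho^{-2}\rd s,\qquad y=\int_0^s\rho^2,\qquad a_h(y)=\ell^{-2}\rho(s)^4 .
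\]
This inverts \eqref{liou}, with $V_h=Q-\bar Q$, and it gives $\int_0^1a_h^{-1}=1/\bar a^0$. The map $h\mapsto a_h$ is continuous into $H^2(\TT)$. We have $\bar a=a_{\bar h}$ for some $\bar h$, and $\bar h\ne0$ because $\bar a$ is not constant.

Let $h^*\ne0$ be a truncation of $\bar h$ to finitely many terms, such that $\|a_{h^*}-\bar a\|_{H^2}\le\delta/2$. If $\bar a$ is finite-gap, take $h^*=\bar h$. Put $J=\{j:h_j^*\ne0\}$.

The potentials with $h_j=0$ for $j\notin J$ form a finite-dimensional analytic submanifold of $L^2(\TT)$. Translations act on it continuously and by diffeomorphisms. By the Bochner--Montgomery theorem \cite[Chapter V]{MZ}, such an action of a Lie group is jointly smooth. Thus $(h,s)\mapsto V_h(\cdot+s)$ is smooth into $L^2$, and so $h\mapsto V_h$ is smooth into every $H^r$. Consequently $a_h(y)$ is $C^\infty$ in $((h_j)_{j\in J},y)$.

\medskip\noindent\textbf{Step 2. A direction in which all gaps shrink.}
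Regard the half-trace $\Delta$ of $a_h$ as an entire function of $\lambda=z^2$, and write $'$ for $\p_\lambda$. The zeros $c_j>0$ of $\Delta'$ are simple, with one in each possibly degenerate gap, and $\Delta(c_j)=(-1)^j\cosh t_j$. Expanding $M$ in powers of $z$ gives
\[
\Delta=1-\frac\lambda{2\bar a^0}+O(\lambda^2).
\]
Consider a smooth path in the above manifold with $t_j>0$ for $j\in J$, and denote differentiation along it by a dot. Then:
\begin{itemize}
\item $\dot\Delta=O(\lambda^2)$ at $\lambda=0$;
\item $\dot\Delta(c_j)=(-1)^j\dot t_j\sinh t_j$ for $j\in J$, and $\dot\Delta(c_j)=0$ for $j\notin J$;
\item $\dot\Delta/\Delta'=O(|\lambda|)$ on the circles $\ell|z|=(r+\frac12)\pi$, as the integer $r$ tends to infinity.
\end{itemize}
The last point follows from \eqref{asy1}, which is locally uniform for complex potentials, and from Cauchy's estimates. Therefore $\dot\Delta/(\lambda^2\Delta')$ is the sum of its principal parts:
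\begin{equation}\label{flow}
\frac{\dot\Delta}{\Delta'}=\lambda^2R(\lambda),\qquad R(\lambda)=\sum_{j\in J}\frac{(-1)^j\sinh t_j}{c_j^2\Delta''(c_j)}\,\frac{\dot t_j}{\lambda-c_j}.
\end{equation}
In particular, $\Delta$ depends only on $t=(t_j)_{j\in J}$. Since $\Delta=\pm1$ at the edges $\lambda_j^\pm=(z_j^\pm)^2$, they move according to
\[
\dot\lambda_j^\pm=-(\lambda_j^\pm)^2R(\lambda_j^\pm).
\]

The residues of $R$ can be prescribed freely through $\dot t$. At $t^*=(|h_j^*|)_{j\in J}$, choose one point $e_i$ strictly between the closures of each two consecutive open gaps. Choose $\dot t=\tau$ so that
\[
R(\lambda)=\frac{\prod_{i=1}^{|J|-1}(\lambda-e_i)}{\prod_{j\in J}(\lambda-c_j)} .
\]
The zeros and poles of $R$ interlace, so $R(\lambda_j^-)<0<R(\lambda_j^+)$. Hence $\dot\lambda_j^->0>\dot\lambda_j^+$ for all $j\in J$.

\medskip\noindent\textbf{Step 3. The medium.}
For small $\varsigma>0$, put
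\[
t(x)=t^*+\varsigma x\tau,\qquad h_j(x)=t_j(x)(\cos\alpha_j(x),\sin\alpha_j(x))\quad(j\in J),\qquad a(x,y)=a_{h(x)}(y).
\]
Here $\alpha_j$ is smooth, equals the polar angle of $h_j^*$ on $[\eta,1]$, and satisfies $\sin\alpha_j(0)\ge0$. If $\bar a$ has no edge state, we take each $\alpha_j$ constant.

Conditions (G1) and (G3) and property (i) hold by construction. For small $\varsigma$, Step 2 and continuity give
\begin{equation}\label{speed}
\p_xz_j^-\ge c\varsigma,\qquad\p_xz_j^+\le-c\varsigma\qquad\text{on }[0,1],
\end{equation}
which implies (G2). Property (ii) also holds for small $\varsigma$, independently of $\eta$.

We may assume that $|h_j(x)|\le2|\bar h_j|$ for all $j$. These inequalities define a compact set in the Hilbert space of Theorem \ref{thm:mo}, which gives the bounds in (iii). The time $T_*$ depends only on $t(\cdot)$, and hence not on $\eta$.

\medskip\noindent\textbf{Step 4. The control time.}
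If $\bar a$ is finite-gap, then $h^*=\bar h$ is fixed. By the smoothness in Step 1, we may take $\varsigma=c\delta$. The meromorphic function $4\lambda(\Delta')^2/(1-\Delta^2)$ has no zeros or poles at $0$ or at the closed gaps. It tends to $\ell^2$ on the circles of Step 2. It is therefore rational, and on the bands
\[
\p_z\kappa=\ell\prod_{j\in J}\frac{|\lambda-c_j|}{\sqrt{(\lambda-\lambda_j^-)(\lambda-\lambda_j^+)}}\le C\Big(1+\sum_{j\in J,\,\pm}|z-z_j^\pm(x)|^{-1/2}\Big).
\]
Integrating in $x$ and using \eqref{speed}, we obtain $T_*\le C\varsigma^{-1/2}\le C\delta^{-1/2}$.

For the lower bound, let $\bar a$ be any nonconstant profile. Let $\bar\kappa$ be its rotation number and $z^+$ the upper end of one of its open gaps. For $x\ge1/2$ we have
\[
(1-\delta')\bar a\le a(x,\cdot)\le(1+\delta')\bar a,\qquad\delta'=\delta/\min\bar a .
\]
Sturm's comparison theorem gives
\[
\bar\kappa\big(z/\sqrt{1+\delta'}\big)\le\kappa(x,z)\le\bar\kappa\big(z/\sqrt{1-\delta'}\big).
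\]
Take $z_1=z^+\sqrt{1-\delta'}$ and $z_2=(z^++\delta')\sqrt{1+\delta'}$. Then $z_2-z_1\le C\delta$, while
\[
N(z_2)-N(z_1)\ge\tfrac12\big(\bar\kappa(z^++\delta')-\bar\kappa(z^+)\big)\ge c\sqrt\delta .
\]
Hence $T_*\ge c\,\delta^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} G. Allaire and L. Friz, Localization of high-frequency waves propagating in a locally periodic medium, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 140 (2010), 897--926.

\bibitem{AdT} S. Avdonin and L. de Teresa, The Kalman condition for the boundary controllability of coupled 1-d wave equations, arXiv:1902.08682.

\bibitem{ABR} M. Avellaneda, C. Bardos and J. Rauch, Contr\^olabilit\'e exacte, homog\'en\'eisation et localisation d'ondes dans un milieu non-homog\`ene, \emph{Asymptotic Anal.} 5 (1992), 481--494.

\bibitem{Aydin} A. K. Ayd{\i}n, A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension, arXiv:2612.47355.

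\bibitem{BKL} C. Baiocchi, V. Komornik and P. Loreti, Ingham--Beurling type theorems with weakened gap conditions, \emph{Acta Math. Hungar.} 97 (2002), 55--95.

\bibitem{Castro} C. Castro, Boundary controllability of the one-dimensional wave equation with rapidly oscillating density, \emph{Asymptot. Anal.} 20 (1999), 317--350.

\bibitem{CZ1} C. Castro and E. Zuazua, Low frequency asymptotic analysis of a string with rapidly oscillating density, \emph{SIAM J. Appl. Math.} 60 (2000), 1205--1233.

\bibitem{CZ2} C. Castro and E. Zuazua, High frequency asymptotic analysis of a string with rapidly oscillating density, \emph{European J. Appl. Math.} 11 (2000), 595--622.

\bibitem{Eastham} M. S. P. Eastham, \emph{The Spectral Theory of Periodic Differential Equations}, Scottish Academic Press, 1973.

\bibitem{EMZ} S. Ervedoza, A. Marica and E. Zuazua, Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis, \emph{IMA J. Numer. Anal.} 36 (2016), 503--542.

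\bibitem{GWW} J. Geng, S. Wang and W. Wang, Uniform boundary observability for periodic waves, I: up to the $\varepsilon^{-1}$ eigenvalue scale, arXiv:2610.33547.

\bibitem{GS} P. G. Grinevich and M. U. Schmidt, Period preserving nonisospectral flows and the moduli space of periodic solutions of soliton equations, \emph{Phys. D} 87 (1995), 73--98.

\bibitem{HZ} Z. Huang and J. Zhuge, Uniform boundary observability for periodic wave equations with low frequency exponent $4/3$, arXiv:2611.04661.

\bibitem{JS} V. K. Jena and A. Sufian, Control and homogenization of a coupled hyperbolic system with an oscillating coefficient, arXiv:2607.12413.

\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.

\bibitem{Kor} E. Korotyaev, The inverse problem for the Hill operator. I, \emph{Internat. Math. Res. Notices} (1997), no. 3, 113--125.

\bibitem{Kor2} E. Korotyaev, Isomorphic inverse problems, arXiv:2010.03181.

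\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{Lebeau} G. Lebeau, The wave equation with oscillating density: observability at low frequency, \emph{ESAIM Control Optim. Calc. Var.} 5 (2000), 219--258.

\bibitem{LS} F. Lin and Z. Shen, Uniform boundary controllability and homogenization of wave equations, \emph{J. Eur. Math. Soc.} 24 (2022), 3031--3053, and its erratum.

\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

\bibitem{MO} V. A. Marchenko and I. V. Ostrovskii, A characterization of the spectrum of the Hill operator, \emph{Mat. Sb.} 97 (1975), 540--606.

\bibitem{MZ} D. Montgomery and L. Zippin, \emph{Topological Transformation Groups}, Interscience, 1955.

\bibitem{PP} P. Pedregal and F. Periago, Some remarks on homogenization and exact boundary controllability for the one-dimensional wave equation, \emph{Quart. Appl. Math.} 64 (2006), 529--546.

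\end{thebibliography}

\end{document}
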